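# Distribution-Free Detection of Poor Overlap Before the Propensity Score Can Be Learned

Claude

*Autonomous unpublished manuscript*

## Abstract

An O-value is an upper confidence bound on how far the propensity score stays from 0 and 1, valid for every i.i.d. population. Existing O-values assess the overlap of a fitted score, so they can only report what has been learned. We construct an O-value with the same finite-sample guarantee that needs polynomially fewer observations in high dimensions, and we show that it is optimal. Consider $n$ observations with $d$ Gaussian covariates and a single-index propensity score whose index is correlated with treatment. O-values based on a fitted score return the trivial bound whenever $n\ll d/\log d$. Ours is informative once $n\gg d^{2/3}$. More precisely, for $d^{2j/(2j+1)}\ll n\ll d^{(2j+2)/(2j+3)}$ it attains an explicit number $\mathcal O_j$, and no valid O-value attains a smaller one. These numbers decrease to the true overlap slack. The construction uses no knowledge of the link, the index or $j$.

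**Keywords:** overlap, propensity score, distribution-free inference, high-dimensional covariates, moment problem, minimax lower bound

## 1 Introduction

Adjustment for covariates $X$ in an observational study is credible only if units with similar covariates appear in both arms. For a binary treatment $T$ with propensity score $e(x)=\mathbb P(T=1\mid X=x)$, this is usually formalized as follows.

**Condition 1** (Strict overlap at level $o$). $o\le e(X)\le 1-o$ almost surely.

The largest such $o$ is the *population overlap slack* $\mathcal O^*$. Lei, D'Amour, Ding, Feller and Sekhon [2021] call $\hat{\mathcal O}$ an *O-value* if $\mathbb P(\mathcal O^*\le\hat{\mathcal O})\ge1-\alpha$. Their main result gives four O-values that are valid in finite samples under i.i.d. sampling alone. These are based on means (DiM), tails (DiT), ranks (DiR) and classification error (CE). They give no power guarantee, and they propose tighter bounds as a direction for further work.

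All four fit a score on one fold and apply a univariate procedure to the other. One might try to sharpen the second step, for example with the adaptive tests of Armstrong [2015] or the martingale tests used by Müller et al. [2023]. But strict overlap is most doubtful when covariates are numerous [D'Amour et al., 2021], and there the first step is the obstacle. We prove that in a Gaussian single-index model with $n\ll d/\log d$, no choice of learner and univariate procedure improves on the trivial bound $\min_t\mathbb P(T=t)$.

We show that this obstacle can be avoided. The law of a good score in each arm can be estimated, with distribution-free error bounds, long before the score itself can be estimated. This leads to the *Toeplitz O-value*, which is valid for every population (Theorem 3.1). It has a power guarantee for general populations (Theorem 3.2), including sub-Gaussian covariates with an arbitrary propensity score (Corollary 3.1).

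Our main theorem, Theorem 4.1, shows that it is the best possible O-value in the Gaussian single-index model. The best attainable bound descends a staircase $\mathcal O_0\ge\mathcal O_1\ge\cdots$ as $n$ grows. We determine the heights of the steps exactly and their positions up to constant factors, as summarized in Table 1. To our knowledge, no earlier distribution-free overlap bound was known to be informative in this range of sample sizes.

| Sample size | Fitted-score O-values | Toeplitz O-value (optimal) | Link A | Link B |
|---|---|---|---|---|
| $1\ll n\ll d^{2/3}$ | $\mathcal O_0$ | $\mathcal O_0$ | 0.5 | 0.26 |
| $d^{2/3}\ll n\ll d^{4/5}$ | $\mathcal O_0$ | $\mathcal O_1$ | 0.101 | 0.111 |
| $d^{4/5}\ll n\ll d^{6/7}$ | $\mathcal O_0$ | $\mathcal O_2$ | 0.011 | 0.101 |
| $n\asymp d/\log^2d$ | $\mathcal O_0$ | $\mathcal O^*$ | 0 | 0.1 |

*Table 1: Attainable bounds. The last two columns evaluate the third. Link A treats exactly the units with a positive index. Link B, from the simulations of Lei et al. [2021], equals 0.9 on the top fifth of the index and 0.1 elsewhere.*

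## 2 Preliminaries

### 2.1 Notation and assumption

Write $Z=(T,X)$, $e_1=e$, $e_0=1-e$ and $\pi_t=\mathbb P(T=t)$. The level $\alpha\in(0,1)$ is fixed, and an O-value may use independent randomization. We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $a\ll b$ for $a/b\to0$. Validity always refers to the following assumption alone.

**Assumption 1.** The observations $(T_i,X_i)$, $i\le n$, are independent copies of $Z$.

### 2.2 Polynomial bounds on the overlap slack

Let $V$ be a real random variable with $2j$ finite moments, defined jointly with $T$. Set

$$
\mathcal O_j(V)=\min_{t\in\{0,1\}}\ \inf_{q}\ \frac{\mathbb E[I(T=t)\,q(V)^2]}{\mathbb E[q(V)^2]},
$$

where $q$ ranges over real polynomials of degree at most $j$ with $\mathbb E[q(V)^2]>0$. This is the hierarchy of upper bounds of Lasserre [2011], applied to the functions $\mathbb P(T=t\mid V=\cdot)$. Let $\mathcal O_V^*$ be the overlap slack of $(T,V)$. If $V$ is a function of $X$, then $\mathcal O_V^*\ge\mathcal O^*$ by the tower property.

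**Proposition 2.1.** *Suppose $V$ has all moments. Then $\min_t\pi_t=\mathcal O_0(V)\ge\mathcal O_1(V)\ge\dots\ge\mathcal O_V^*$. The first inequality is strict if $\operatorname{Cov}(T,V)\neq0$. If polynomials are dense in $L^2$ of the law of $V$, as for bounded or Gaussian $V$, then $\mathcal O_j(V)\to\mathcal O_V^*$.*

### 2.3 A general strategy

Fix a measurable kernel $h(x,z)\in[-1,1]$ and define its *population score* $s(x)=\mathbb E[h(x,Z)]$. Our main example, for covariates in $\mathbb R^d$, is

$$
h_b\big(x,(t',x')\big)=(2t'-1)\operatorname{clip}\big(\langle x,x'\rangle/b\big), \tag{1}
$$

where clip truncates to $[-1,1]$.

In the model of Section 4 with $b=\sqrt d$, the score $s(X)$ has size $d^{-1/2}$, while its sample version has error of size $n^{-1/2}$. For $n\ll d$ the fitted score is therefore almost pure noise. Its errors at different points are nearly uncorrelated, however, so their effect on the law of the score can be removed.

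We proceed in three steps. First, we express overlap through the characteristic functions of $s(X)$ in the two arms. Second, we estimate these functions without bias. Third, we bound the correlation of the errors from the data.

### 2.4 Contrast with two-sample testing and learnability estimation

For isotropic covariates, a mean difference of constant size is detectable once $n\gg\sqrt d$ [Chen and Qin, 2010]. This refutes a constant propensity score. Theorem 4.1 shows that a nontrivial distribution-free bound on the slack needs order $d^{2/3}$ observations. Other limits of finite-sample inference are studied by Barber [2020] for binary regression and by Shi, Wang and Ma [2026] for trade-off functions.

The closest earlier phenomenon is due to Kong and Valiant [2018]. They estimate the accuracy of the best linear predictor from $o(d)$ observations, using moment estimates with exponents of the form $1-1/k$. Their classification guarantee assumes Gaussian covariates and a logistic link, whereas coverage here must hold for every population. The exponent $2/3$ also arises in robust mean testing [Canonne et al., 2023].

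We borrow several techniques. Our estimator is a Poisson estimator of an exponential [Beskos et al., 2006], used in the spirit of Fourier deconvolution [Jin, 2008]. Our lower bound hides a moment-matched law in a random direction, as in Diakonikolas, Kane and Stewart [2017], although it applies to all procedures rather than only to statistical query algorithms. It also uses a second moment restricted by the inner product of two directions, as in Bandeira et al. [2022].

## 3 The Toeplitz O-value

All proofs are in Appendix A.

### 3.1 Construction and validity

Let $n\ge4$, $p=\lfloor n/2\rfloor$ and $m=p/2$. For $t\in\{0,1\}$ and $J\ge1$, define

$$
\Psi_t(\omega)=\mathbb E\big[I(T=t)\exp\{\mathrm i\omega\sqrt m\,s(X)\}\big],
\qquad
M_{t,J}=\Big(\Psi_t\big(\tfrac{r-r'}J\big)\Big)_{r,r'=0}^J .
$$

Let $\zeta$ be the vector with entries $\zeta_r=\exp\{\mathrm ir\sqrt m\,s(X)/J\}$. Condition 1 implies

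$$
(1-o)M_{t,J}-oM_{1-t,J}=\mathbb E\big[(e_t(X)-o)\,\zeta\zeta^*\big]\succeq0. \tag{2}
$$

To estimate these matrices, write $Z'_l=(T_{p+l},X_{p+l})$ for $l\le p$, and form the $p\times p$ matrix $A_{il}=h(X_i,Z'_l)$. Draw $N\sim\mathrm{Poisson}(m)$ independently of the data, and put

$$
g_\omega(x)=\prod_{l=1}^N\Big(1+\frac{\mathrm i\omega\,h(x,Z'_l)}{\sqrt m}\Big),
\qquad
\hat\Psi_t(\omega)=\frac1p\sum_{i=1}^pI(T_i=t)\,g_\omega(X_i).
$$

For the analysis, extend $(Z'_l)$ to an infinite i.i.d. sequence. The procedure will never use the extension. Let $\hat M_{t,J}$ be the Hermitian Toeplitz matrix built from $\hat\Psi_t$, and set

$$
\mathcal E=\sum_{J\ge1}(J+1)^{-4}\sum_{t}\|\hat M_{t,J}-M_{t,J}\|_F^2 .
$$

**Proposition 3.1.** *Let $\sigma$ be the norm of the integral operator from $L^2(P_Z)$ to $L^2(P_X)$ with kernel $h$. Then*

1. $\mathbb E[\mathcal E]\le2(\sigma^2+1/p)$;
2. $\mathbb P(\sigma\ge\|A\|/p+y)\le3/(py^2)$ *for all $y>0$.*

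This gives the observable error radius

$$
\hat\delta=\frac2{\sqrt\alpha}\Big(\frac{\|A\|}p+\frac4{\sqrt{\alpha p}}\Big).
$$

If $N>p$, set $\hat{\mathcal O}=1/2$. Otherwise, let $\hat{\mathcal O}$ be the largest $o\in[0,1/2]$ such that

$$
(1-o)\hat M_{t,J}-o\hat M_{1-t,J}+(J+1)^2\hat\delta\,I_{J+1}\succeq0
\quad\text{for all }t\in\{0,1\},\ 1\le J\le n, \tag{3}
$$

with $\hat{\mathcal O}=0$ if there is none. These constraints are linear matrix inequalities in one variable.

**Theorem 3.1.** *For every kernel, every population and every $n\ge4$, $\mathbb P(\mathcal O^*\le\hat{\mathcal O})\ge1-\alpha$.*

The guarantee averages over both folds, whereas the O-values of Lei et al. [2021] are valid given their training fold. This averaging is what allows the training noise to be removed. By splitting $\alpha$, one can also report the minimum of $\hat{\mathcal O}$ and any of their O-values. The power results below hold however small a fixed share of $\alpha$ is given to $\hat{\mathcal O}$.

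### 3.2 Power for general populations

In this subsection the population and the kernel may change with $n$.

**Theorem 3.2.** *Fix $j\ge0$. Let $\epsilon_n\in(0,1]$ and $V_n=\sqrt m\,s(X)/\epsilon_n$. Suppose that $(T,V_n)$ converges in law to $(T,V)$, that $\sup_n\mathbb E|V_n|^{2j+1}<\infty$, and that $\hat\delta=o_{\mathbb P}(\epsilon_n^{2j})$. Then*

$$
\hat{\mathcal O}\le\mathcal O_j(V)+o_{\mathbb P}(1).
$$

For example, fix a population and a score $S=\hat e(X)\in[0,1]$ fitted on separate data. Take $h(x,z)=\hat e(x)/\sqrt m$ and $\epsilon_n=1$. Then $\hat\delta=O(n^{-1/2})$, so the theorem applies for every $j$ and gives $\hat{\mathcal O}\le\mathcal O_S^*+o_{\mathbb P}(1)$. The population bounds behind the DiM, DiT, DiR and CE O-values are all at least $\mathcal O_S^*$. Thus the new O-value is asymptotically at least as tight as each of them in their own setting.

The larger gain comes from letting $\epsilon_n\to0$.

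**Corollary 3.1.** *Let $X\in\mathbb R^d$ satisfy $\mathbb E\exp\langle u,X\rangle\le\exp(\kappa^2\|u\|^2/2)$ for all $u$, with $\kappa$ fixed, and let $e$ be arbitrary. Put $\mu=\mathbb E[(2T-1)X]$, and suppose that $(T,\langle\mu,X\rangle)$ converges in law to $(T,V)$ as $d\to\infty$. Use the kernel (1) with $b=\sqrt d\log d$. If*

$$
(d\log^2d)^{2j/(2j+1)}\ll n\le d,
$$

*then $\hat{\mathcal O}\le\mathcal O_j(V)+o_{\mathbb P}(1)$.*

Since $\operatorname{Cov}(T,\langle\mu,X\rangle)=\|\mu\|^2/2$, this bound is nontrivial already for $j=1$ whenever $\|\mu\|$ stays away from zero.

## 4 Optimality in High Dimensions

### 4.1 The best attainable bound

Fix a measurable link $f:\mathbb R\to[0,1]$. For a unit vector $\beta$, let $\mathbb P_\beta$ denote sampling from

$$
X\sim N(0,I_d),\qquad W=\langle\beta,X\rangle,\qquad e(X)=f(W).
$$

Let $\bar{\mathbb P}$ be the law of the sample when $\beta$ is first drawn uniformly from the sphere. A lower bound under $\bar{\mathbb P}$ also holds for the worst $\beta$.

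Write $\mathcal O_j=\mathcal O_j(W)$. In terms of the orthonormal Hermite polynomials $H_r$,

$$
\mathcal O_j=\min\{\lambda_{\min}(B_j),\,1-\lambda_{\max}(B_j)\},
\qquad
B_j=\big(\mathbb E[f(W)H_r(W)H_{r'}(W)]\big)_{r,r'=0}^j .
$$

By Proposition 2.1, $\mathcal O_j\downarrow\mathcal O^*$.

**Theorem 4.1.** *Suppose $\mathbb E[Wf(W)]\ne0$. Fix $j\ge0$ and $\eta>0$, and let $n,d\to\infty$ with $n\le d$.*

1. *If $n\gg d^{2j/(2j+1)}$, the Toeplitz O-value with kernel $h_{\sqrt d}$ satisfies*
$$
\inf_\beta\mathbb P_\beta(\hat{\mathcal O}\le\mathcal O_j+\eta)\to1 .
$$
2. *If $n\ll d^{(2j+2)/(2j+3)}$, every valid O-value $\tilde{\mathcal O}$, even one designed for $f$, satisfies*
$$
\liminf\bar{\mathbb P}(\tilde{\mathcal O}\ge\mathcal O_j-\eta)\ge1-\alpha .
$$

*More precisely, for $0<o<\mathcal O_j$ there is $C=C(f,j,o)$ such that every valid O-value satisfies*

$$
\bar{\mathbb P}(\tilde{\mathcal O}<o)\le\alpha+C\sqrt n\,\Big(\frac nd+\frac1{\sqrt d}\Big)^{j+1}. \tag{4}
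$$

Thus, for $\mathcal O_j<o<\mathcal O_{j-1}$, the sample size needed to refute Condition 1 has exact order $d^{2j/(2j+1)}$. Every false instance of Condition 1 can be refuted with $O(d^{1-c})$ observations for some $c>0$ depending on $f$ and $o$.

**Remark 1.** The hypothesis on $f$ is necessary. If $\mathbb E[Wf(W)]=0$ and $n\ll d$, the conclusion of part 2 holds with $\mathcal O_0$ in place of $\mathcal O_j$.

### 4.2 O-values based on a fitted score

A *fitted-score O-value* uses any learner to obtain a score $S$ from one fold. To the pairs $(T_i,S(X_i))$ of the other fold, it applies any rule that is a valid O-value for every law of $(T,S)$. We require $S$ to take at most $d^a$ values for some fixed $a$. Some limit on precision is needed, since one real number could otherwise encode all of $X$.

**Theorem 4.2.** *If $n\ll d/\log d$, then for every link $f$ and every $\eta>0$, every fitted-score O-value satisfies*

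$$
\liminf\bar{\mathbb P}(\tilde{\mathcal O}\ge\mathcal O_0-\eta)\ge1-\alpha .
$$

**Remark 2.** The precision limit can be dropped for rules that use only the ordering of the scores, as DiT, DiR and CE do for scores in $(0,1)$. Let $F$ be the distribution function of $S(X)$, which does not depend on $\beta$. Replacing $S$ by $\lceil d^3F(S)\rceil/(d^3+1)$ preserves the sample ordering with probability at least $1-n^2/d^3$. The limit can also be dropped for the closed-form DiM O-value, which changes by $o(1)$ when scores are rounded to multiples of $d^{-3}$. By Markov's inequality, the theorem further covers the median over repeated splits, each run at level $\alpha/2$.

## 5 Conclusion

Poor overlap can be certified without distributional assumptions from polynomially fewer observations than fitted-score O-values require. In the Gaussian single-index model, the Toeplitz O-value attains the smallest possible bound on every step of the staircase.

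Coverage holds at every sample size, but the power comparisons are asymptotic. The constants in (3) are conservative, and we make no claim about performance in moderate samples. The lower bounds concern an unstructured direction, and sparsity can make learning much easier. The best attainable bound under a general unknown covariance remains open.

## References

T. Armstrong. Adaptive testing on a regression function at a point. *Annals of Statistics*, 43:2086–2101, 2015.

A. Bandeira, A. El Alaoui, S. Hopkins, T. Schramm, A. Wein, and I. Zadik. The Franz–Parisi criterion and computational trade-offs in high dimensional statistics. *NeurIPS*, 2022.

R. F. Barber. Is distribution-free inference possible for binary regression? arXiv:2004.09477, 2020.

A. Beskos, O. Papaspiliopoulos, G. Roberts, and P. Fearnhead. Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *Journal of the Royal Statistical Society B*, 68, 2006.

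C. Canonne, S. Hopkins, J. Li, A. Liu, and S. Narayanan. The full landscape of robust mean testing: sharp separations between oblivious and adaptive contamination. *FOCS*, 2023.

S. X. Chen and Y.-L. Qin. A two-sample test for high-dimensional data with applications to gene-set testing. *Annals of Statistics*, 38, 2010.

A. D'Amour, P. Ding, A. Feller, L. Lei, and J. Sekhon. Overlap in observational studies with high-dimensional covariates. *Journal of Econometrics*, 221, 2021.

I. Diakonikolas, D. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.

J. Jin. Proportion of non-zero normal means: universal oracle equivalences and uniformly consistent estimators. *Journal of the Royal Statistical Society B*, 70, 2008.

W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.

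P. Kothari and R. Livni. Improper learning by refuting. *ITCS*, 2018.

J. B. Lasserre. A new look at nonnegativity on closed sets and polynomial optimization. *SIAM Journal on Optimization*, 21, 2011.

L. Lei, A. D'Amour, P. Ding, A. Feller, and J. Sekhon. Distribution-free assessment of population overlap in observational studies. Working paper, 2021.

M. Müller, H. Reeve, T. Cannings, and R. Samworth. Isotonic subgroup selection. arXiv:2305.04852, 2023.

K. Shi, Q. Wang, and C. Ma. When are trade-off functions testable from finite samples? arXiv:2605.10774, 2026.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

# APPENDIX

## A Technical Proofs

### A.1 Validity

**Proof of Proposition 2.1.** Each ratio defining $\mathcal O_j(V)$ is a weighted average of $\mathbb P(T=t\mid V)$, and the polynomial classes are nested. This gives the chain of inequalities.

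If $\operatorname{Cov}(T,V)\neq0$, standardize $V$. In the basis $(1,V)$, the numerator is a quadratic form whose matrix has a diagonal entry $\pi_t$ and a nonzero off-diagonal entry. Its smallest eigenvalue is therefore below $\pi_t$.

For the limit, fix $\eta>0$. For some $t$, the set $\{\mathbb P(T=t\mid V)<\mathcal O_V^*+\eta\}$ has positive probability. Approximating its indicator by polynomials in $L^2$ gives $\lim_j\mathcal O_j(V)\le\mathcal O_V^*+\eta$. □

**Proof of Proposition 3.1.** *Part 1.* Let $K(x,x')=\mathbb E[h(x,Z)h(x',Z)]$. This is the kernel of a positive operator on $L^2(P_X)$ with norm $\sigma^2$ and trace at most 1. Hence $\iint K^2\,dP_X\,dP_X\le\sigma^2$.

For bounded complex $u$, summing over $N$ gives $\mathbb E\prod_{l\le N}(1+u(Z'_l))=\exp(m\,\mathbb Eu(Z))$. It follows that

$$
\mathbb Eg_\omega(x)=\exp\{\mathrm i\omega\sqrt m\,s(x)\},
\qquad
\mathbb E\big[g_\omega(x)\overline{g_\omega(x')}\big]
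=\mathbb Eg_\omega(x)\,\overline{\mathbb Eg_\omega(x')}\,\exp\{\omega^2K(x,x')\}.
$$

Fix $|\omega|\le1$. Given $N$ and $(Z'_l)$, the mean of $\hat\Psi_t(\omega)$ is $F_t=\int e_tg_\omega\,dP_X$. The two conditional variances have total expectation at most $\mathbb E|g_\omega(X)|^2/p\le3/p$. With $u_t(x)=e_t(x)\,\mathbb Eg_\omega(x)$,

$$
\sum_t\mathbb E|F_t-\Psi_t(\omega)|^2
=\sum_t\iint u_t(x)\overline{u_t(x')}\,\big[\exp\{\omega^2K(x,x')\}-1\big]\,dP_X\,dP_X .
$$

The term linear in $K$ is at most $\sigma^2\sum_t\mathbb E[e_t(X)^2]\le\sigma^2$. The remainder is at most $\iint K^2\le\sigma^2$, because $|\exp(y)-1-y|\le y^2$ on $[-1,1]$ and $\sum_te_t(x)e_t(x')\le1$. Thus

$$
\sum_t\mathbb E|\hat\Psi_t(\omega)-\Psi_t(\omega)|^2\le3(\sigma^2+1/p).
$$

Each matrix has $(J+1)^2$ entries, and $\sum_{J\ge1}(J+1)^{-2}<2/3$. This proves part 1.

*Part 2.* We may assume $0<y\le\sigma$. The operator is Hilbert–Schmidt, so it has unit singular functions $u,v$ with

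$$
\sigma u(x)=\mathbb E[h(x,Z)v(Z)],\qquad \sigma v(z)=\mathbb E[h(X,z)u(X)].
$$

In particular $|u|,|v|\le1/\sigma$. Put $u_i=u(X_i)$, $v_l=v(Z'_l)$ and

$$
R=\frac1{p^2}\sum_{i,l}\Big\{u_iA_{il}v_l-\frac{\sigma-y}2(u_i^2+v_l^2)\Big\}.
$$

Then $\mathbb ER=y$, and $R\le0$ whenever $\|A\|/p\le\sigma-y$.

Up to additive constants, the first-order Hoeffding projections of the summand are $\frac{\sigma+y}2u_i^2$ and $\frac{\sigma+y}2v_l^2$. Each has variance at most 1, since $\mathbb Eu^4,\mathbb Ev^4\le\sigma^{-2}$. The degenerate part has variance at most $\mathbb E[u_i^2v_l^2]=1$. Hence $\operatorname{Var}R\le2/p+1/p^2\le3/p$, and Chebyshev's inequality completes the proof. □

**Proof of Theorem 3.1.** By Proposition 3.1 and Markov's inequality, each of the events

$$
\mathcal E\le4(\sigma^2+1/p)/\alpha,\qquad \sigma\le\|A\|/p+\sqrt{6/(\alpha p)}
$$

has probability at least $1-\alpha/2$. On their intersection $\sqrt{\mathcal E}\le\hat\delta$, because $\sqrt6+1<4$. Then $\|\hat M_{t,J}-M_{t,J}\|\le(J+1)^2\hat\delta$ for all $t$ and $J$. By (2), $o=\mathcal O^*$ satisfies (3). If $N>p$, the reported value $1/2$ is at least $\mathcal O^*$ in any case. □

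### A.2 Power

**Proof of Theorem 3.2.** There is nothing to prove if $\mathcal O_j(V)=1/2$. Otherwise fix $o\in(\mathcal O_j(V),1/2]$. Choose $t$ and a polynomial $q$ of degree at most $j$ with

$$
\mathbb E[(I(T=t)-o)q(V)^2]=-3\eta<0.
$$

By uniform integrability, the same expectation with $V_n$ is at most $-2\eta$ for large $n$.

For $J\ge\max(j,1)$, put $\theta=\epsilon_n/J$ and $D=\{\exp(\mathrm i\theta V_n)-1\}/(\mathrm i\theta)$. We have $|D|\le|V_n|$ and $|D-V_n|\le\theta V_n^2/2$. Therefore

$$
\big||q(D)|^2-q(V_n)^2\big|\le C_qJ^{-1}(1+|V_n|^{2j+1}).
$$

Fix $J$ so large that the right side has expectation at most $\eta$ for all $n$.

Since $\theta V_n=\sqrt m\,s(X)/J$, we can expand $q(D)=\sum_{r=0}^J\bar c_r\zeta_r$. Here $c$ is deterministic and $\|c\|\le C_{q,J}\,\epsilon_n^{-j}$. By the identity in (2), for large $n$ and every $o'\in[o,1/2]$,

$$
c^*\{(1-o')M_{t,J}-o'M_{1-t,J}\}c=\mathbb E[(I(T=t)-o')|q(D)|^2]\le-\eta .
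$$

Replacing this matrix by the one in (3) changes the form by at most $\|c\|^2(J+1)^2(\sqrt{\mathcal E}+\hat\delta)$, uniformly in $o'$. Proposition 3.1 gives $\sqrt{\mathcal E}=O_{\mathbb P}(\sigma+p^{-1/2})=O_{\mathbb P}(\hat\delta)$, so the change is $o_{\mathbb P}(1)$. With probability tending to one, $N\le p$ and (3) fails for every $o'\in[o,1/2]$. □

The next two proofs use the standard net bound [see Vershynin, 2018, Section 4.4]. Suppose a random $k\times k'$ matrix $B$ satisfies $\mathbb E\exp(\lambda u^\top Bv)\le\exp(\kappa^2\lambda^2/2)$ for all real $\lambda$ and unit $u,v$. A union bound over $1/4$-nets gives

$$
\mathbb P\big(\|B\|>C\kappa\sqrt{k+k'}\big)\le\exp(-k-k'). \tag{5}
$$

Let $\mathbf X$ and $\mathbf X'$ be the $p\times d$ covariate matrices of the two folds. In both proofs, (5) gives $\|\mathbf X'\|=O_{\mathbb P}(\sqrt d)$. We write $(T',X')$ for an independent copy of $(T,X)$.

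**Proof of Corollary 3.1.** Apply (5) to the vector $X'$ and then condition on it. This gives

$$
\mathbb P(|\langle X,X'\rangle|>b)\le\exp(-d)+2\exp(-c\log^2d),
$$

which is smaller than every power of $1/d$. Each moment of $\langle X,X'\rangle$ is polynomially bounded in $d$. By the Jensen and Cauchy–Schwarz inequalities, $b\,s(X)-\langle\mu,X\rangle\to0$ in every $L^r$. Also $\|\mu\|\le\kappa$. The convergence and moment conditions of Theorem 3.2 therefore hold with $\epsilon_n=\sqrt m/b$.

With probability tending to one, no entry of $A$ is clipped, and then $\|A\|=\|\mathbf X\mathbf X'^\top\|/b$. Given $\mathbf X'$, (5) applies to $\mathbf X\mathbf X'^\top/b$ with parameter $\kappa\|\mathbf X'\|/b$. Thus $\|A\|=O_{\mathbb P}(\sqrt p)$ and $\hat\delta=O_{\mathbb P}(n^{-1/2})$. The condition on $n$ is equivalent to $n^{-1/2}\ll\epsilon_n^{2j}$. □

**Proof of Theorem 4.1, part 1.** By rotation invariance, the law of $\hat{\mathcal O}$ does not depend on $\beta$. Take $\epsilon_n=\sqrt{m/d}$, so that $V_n=\sqrt d\,s(X)$.

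For $\xi\sim N(0,1)$, let $G_r(y)=\mathbb E\operatorname{clip}(y+r\xi)$. This function is odd and 1-Lipschitz. Its derivative $\mathbb P(|y+r\xi|<1)$ is continuous at $(r,y)=(1,0)$. With $w=\langle\beta,x\rangle$, $W'=\langle\beta,X'\rangle$ and $r=\|x-w\beta\|/\sqrt d$,

$$
s(x)=\mathbb E\big[(2T'-1)\,G_r(wW'/\sqrt d)\big].
$$

Hence $|V_n|\le|W|$. At $x=X$ we have $r\to1$ in probability, so dominated convergence gives

$$
V_n-c_0W\to0\ \text{ in probability},\qquad c_0=2\,\mathbb P(|\xi|<1)\,\mathbb E[Wf(W)]\ne0 .
$$

Now condition on the second fold. For a unit vector $v$, the map $x\mapsto\sum_lv_lh(x,Z'_l)$ is odd and has Lipschitz constant at most $\|\mathbf X'\|/\sqrt d$. By Gaussian concentration and the independence of the rows, (5) applies to $A$ with this parameter. Thus $\hat\delta=O_{\mathbb P}(n^{-1/2})$.

Finally, $n^{-1/2}\ll(n/d)^j$ is equivalent to $n\gg d^{2j/(2j+1)}$. Theorem 3.2 applies, and $\mathcal O_j(c_0W)=\mathcal O_j$. □

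### A.3 Lower bounds

We begin with a comparison of two mixtures of i.i.d. laws. Replacing one observation at a time, as in reductions from refutation to learning [Kothari and Livni, 2018], costs a factor $n$. The following lemma costs only $\sqrt n$, which is what makes the exponents match.

**Lemma A.1.** *Let $\phi_\beta$ and $\psi_\beta>0$ be probability densities with respect to a measure $\gamma$, and fix a prior on $\beta$. For $\lambda\in(0,1)$, let $\Pi_r$ be the posterior after $r$ i.i.d. observations from $\phi_{\lambda,\beta}=(1-\lambda)\phi_\beta+\lambda\psi_\beta$. Put*

$$
a_r(\lambda)=\mathbb E\int\frac{\{\int(\psi_\beta-\phi_\beta)\,d\Pi_{r-1}(\beta)\}^2}{\int\phi_{\lambda,\beta}\,d\Pi_{r-1}(\beta)}\,d\gamma .
$$

*The total variation distance between the prior mixtures of $\phi_\beta^{\otimes n}$ and $\psi_\beta^{\otimes n}$ is at most $\sqrt{2n}\int_0^1\sqrt{a_{2n}(\lambda)}\,d\lambda$.*

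*Proof.* Fix $\lambda$. Draw $\beta$ from the prior and then $Z_1,Z_2,\dots$ from $\phi_{\lambda,\beta}$. The variables

$$
\ell_i=\frac{\psi_\beta(Z_i)-\phi_\beta(Z_i)}{\phi_{\lambda,\beta}(Z_i)}
$$

are bounded, and $\ell_i$ has mean zero given $\beta$ and all the other observations. By Bayes' formula, $a_r=\mathbb E\{\mathbb E[\ell_1\mid Z_{1:r}]^2\}$, so $a_r$ is nondecreasing in $r$.

The derivative in $\lambda$ of the log mixture density of $Z_{1:r}$ is

$$
U_r=\sum_{i\le r}\mathbb E[\ell_i\mid Z_{1:r}].
$$

The sequence $(U_r)$ is a martingale, so $\mathbb EU_r^2$ is also nondecreasing.

For $r\ge2$, put

$$
\hat\ell_i=\mathbb E[\ell_i\mid Z_{1:r}],\qquad
\check\ell_1=\mathbb E[\ell_1\mid Z_1,Z_{3:r}],\qquad
\check\ell_2=\mathbb E[\ell_2\mid Z_2,Z_{3:r}].
$$

Since $\check\ell_2$ does not involve $Z_1$, we have $\mathbb E[\hat\ell_1\check\ell_2]=\mathbb E[\ell_1\check\ell_2]=0$. Likewise $\mathbb E[\check\ell_1\hat\ell_2]=0$. Given $(\beta,Z_{3:r})$, the variables $\check\ell_1$ and $\check\ell_2$ are i.i.d., so $\mathbb E[\check\ell_1\check\ell_2]\ge0$. Consequently

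$$
\mathbb E[\hat\ell_1\hat\ell_2]\le\mathbb E[(\hat\ell_1-\check\ell_1)(\hat\ell_2-\check\ell_2)]\le\mathbb E(\hat\ell_1-\check\ell_1)^2=a_r-a_{r-1}.
$$

By exchangeability, $\mathbb EU_r^2\le ra_r+r^2(a_r-a_{r-1})$.

Some $r\in\{n+1,\dots,2n\}$ has $a_r-a_{r-1}\le a_{2n}/n$. For this $r$,

$$
\mathbb EU_n^2\le\mathbb EU_r^2\le6n\,a_{2n}.
$$

The mixture density is a polynomial in $\lambda$. Integrating its derivative bounds the total variation distance by $\frac12\int_0^1\mathbb E|U_n|\,d\lambda$, and the claim follows. □

We now specialize to the model of Section 4. We may assume $\pi_1\in(0,1)$, since the lower bounds are otherwise trivial. Take $\gamma=\mathrm{Bernoulli}(\pi_1)\otimes N(0,I_d)$ and the uniform prior on the sphere.

A *profile* is a pair $\phi=(\phi_0,\phi_1)$ of bounded probability densities with respect to $N(0,1)$. It defines the density $\phi_\beta(t,x)=\phi_t(\langle\beta,x\rangle)$ with respect to $\gamma$. The model $\mathbb P_\beta$ has profile $\phi_1=f/\pi_1$, $\phi_0=(1-f)/\pi_0$. For any pair $\phi$ of bounded functions, Hermite expansion gives

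$$
\int\phi_\beta\phi_{\beta'}\,d\gamma=\sum_{k\ge0}w_k(\phi)\rho^k,
\qquad \rho=\langle\beta,\beta'\rangle,\qquad
w_k(\phi)=\sum_t\pi_t\,\mathbb E[\phi_t(W)H_k(W)]^2. \tag{6}
$$

For a profile, $w_0=1$. Under two independent prior draws, $\mathbb E\rho^{2k}\le(2k-1)!!/d^k$, and hence $\mathbb E\exp(y\rho)\le\exp\{y^2/(2d)\}$.

**Lemma A.2.** *Let $\phi$ be a profile with $\sum_kw_k(\phi)\le B$. Let $\Pi$ be the posterior after $r\le2n$ observations from it. For $x\ge8Bn/d$,*

$$
\mathbb E\,\Pi^{\otimes2}(|\rho|>x)\le2\exp(-dx^2/8).
$$

*Consequently $\mathbb E\iint|\rho|^k\,d\Pi\,d\Pi\le C_{B,k}(n/d+d^{-1/2})^k$.*

*Proof.* Let $L$ be the mixture density of the observations with respect to $\gamma^{\otimes r}$, and let $Y=\Pi^{\otimes2}(|\rho|>x)\in[0,1]$. By Cauchy–Schwarz, Fubini's theorem and (6),

$$
(\mathbb EY)^2=(\mathbb E_\gamma[LY])^2\le\mathbb E_\gamma[L^2Y]\le\mathbb E_{\rm prior}\big[I(|\rho|>x)\exp(2Bn|\rho|)\big].
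$$

Since $dx\ge2Bn$, the last expression is at most

$$
\exp\{-(dx-2Bn)x\}\,\mathbb E_{\rm prior}\exp(dx|\rho|)\le2\exp(2Bnx-dx^2/2)\le2\exp(-dx^2/4).
$$

Taking square roots gives the tail bound, and integrating it gives the moment bound. □

**Lemma A.3.** *Let $\phi$ be the profile of $\mathbb P_\beta$ and let $0<o<\mathcal O_j$. There is a profile $\psi$, bounded away from zero, such that every $\psi_\beta$ satisfies Condition 1 at level $o$, and $w_k(\psi-\phi)=0$ for all $k\le2j+1$.*

*Proof.* On polynomials of degree at most $2j+1$, define $\Lambda_t(Q)=\mathbb E[(I(T=t)-o)Q(W)]$. Since $o<\mathcal O_j$, we have $\Lambda_t(q^2)>0$ for every nonzero $q$ of degree at most $j$.

Consider the convex cone of functionals $Q\mapsto\mathbb E[u(W)Q(W)]$, where $u$ is positive, bounded and bounded away from zero. Suppose $\Lambda_t$ is not in this cone. Separation in finite dimensions gives a nonzero $Q$ with

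$$
\Lambda_t(Q)\le0\le\mathbb E[u(W)Q(W)]\quad\text{for all such }u.
$$

The second inequality forces $Q\ge0$ on $\mathbb R$. Thus $Q$ has even degree and is a sum of squares of polynomials of degree at most $j$. This gives $\Lambda_t(Q)>0$, a contradiction. So each $\Lambda_t$ is represented by some such function $u_t$.

Noting that $o<1/2$, set

$$
\pi_t\psi_t=\frac{(1-o)u_t+o\,u_{1-t}}{1-2o}.
$$

Then $\pi_t\,\mathbb E[\psi_t(W)Q(W)]=\mathbb E[I(T=t)Q(W)]$ for all $Q$ of degree at most $2j+1$. Hence $\psi$ is a profile with the required Hermite coefficients. Its propensity score is $\{(1-o)u_1+o\,u_0\}/(u_0+u_1)$, which lies in $[o,1-o]$. □

**Proof of Theorem 4.1, part 2.** Take $\psi$ from Lemma A.3. It does not depend on $n$ or $d$, and $\psi\ge c>0$. The denominator in $a_{2n}(\lambda)$ is at least $c\lambda$. By (6), for any distribution $\Pi$ on the sphere,

$$
\int\Big\{\int(\psi_\beta-\phi_\beta)\,d\Pi\Big\}^2d\gamma
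=\iint\sum_{k\ge2j+2}w_k(\psi-\phi)\rho^k\,d\Pi\,d\Pi
\le C\iint|\rho|^{2j+2}\,d\Pi\,d\Pi .
$$

Lemma A.2 applies to the profiles $(1-\lambda)\phi+\lambda\psi$ with a common $B$. Therefore

$$
a_{2n}(\lambda)\le C\lambda^{-1}(n/d+d^{-1/2})^{2j+2}.
$$

Since $\lambda^{-1/2}$ is integrable, Lemma A.1 bounds the total variation distance between the two mixtures by $C\sqrt n\,(n/d+d^{-1/2})^{j+1}$.

Under every $\psi_\beta$, validity gives $\mathbb P(\tilde{\mathcal O}<o)\le\alpha$. This proves (4). The last term of (4) tends to zero when $n^{2j+3}\ll d^{2j+2}$, which proves part 2. □

**Proof of Remark 1.** Here $w_1(\phi)=0$. By (6), the chi-square divergence of $\bar{\mathbb P}$ from $\gamma^{\otimes n}$ is at most

$$
\mathbb E_{\rm prior}\exp(Bn\rho^2)-1\le(1-2Bn/d)^{-1/2}-1\to0 .
$$

The population $\gamma$ has slack $\mathcal O_0$, so the claim follows from validity under $\gamma$. □

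**Proof of Theorem 4.2.** Fix $\eta\in(0,\mathcal O_0)$. Take $k=\lceil C_0\log d\rceil$, with $C_0$ so large that

$$
w_*:=(4/\eta)\exp(-k\eta^2/4)\le d^{-a-2}.
$$

For a set $D\subset\mathbb R^d$ of Gaussian measure $w>0$, write $\Delta_D(\beta)=\mathbb E[f(\langle\beta,X\rangle)\mid X\in D]-\pi_1$.

*Step 1: a large set cannot be imbalanced in many nearly orthogonal directions.* Suppose that unit vectors $\beta_1,\dots,\beta_k$ satisfy $|\langle\beta_l,\beta_{l'}\rangle|\le1/(2k)$ for $l\ne l'$, and $\Delta_D(\beta_l)>\eta$ for all $l$. Their Gram matrix $\Gamma$ has $\|\Gamma-I_k\|_F\le1/2$. The density of $N(0,\Gamma)$ with respect to $N(0,I_k)$ therefore has second moment

$$
\det\{I_k-(\Gamma-I_k)^2\}^{-1/2}\le2/\sqrt3 .
$$

Let $Y=k^{-1}\sum_lf(\langle\beta_l,X\rangle)-\pi_1$. The Cauchy–Schwarz and Hoeffding inequalities give $\mathbb P(Y>\eta/2)\le2\exp(-k\eta^2/4)$. Since $Y\le1$,

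$$
\eta w<\mathbb E[Y\,I(X\in D)]\le\eta w/2+2\exp(-k\eta^2/4),
$$

and so $w<w_*$. The same conclusion holds if $\Delta_D(\beta_l)<-\eta$ for all $l$.

*Step 2: imbalance is unlikely under the posterior.* Let $\Pi$ be the posterior of $\beta$ given the training fold. As $n\ll d/\log d$, Lemma A.2 applies with $x=1/(2k)$ for large $d$. By Markov's inequality, with probability tending to one,

$$
\Pi^{\otimes2}\{|\rho|>1/(2k)\}<d^{-4}k^{-2}. \tag{7}
$$

On this event, every set of posterior mass at least $d^{-2}$ contains $k$ directions whose pairwise inner products are at most $1/(2k)$ in absolute value. To see this, draw $k$ directions from $\Pi$ conditioned on the set and apply a union bound. By Step 1, every $D$ of Gaussian measure at least $w_*$ then satisfies $\Pi(|\Delta_D|>\eta)\le2d^{-2}$.

*Step 3: comparison with a well-overlapped population.* Condition on the training fold and the learner's randomization, and assume (7). The score partitions $\mathbb R^d$ into at most $d^a$ cells. Let $R(\beta)$ be the total Gaussian measure of the cells with $|\Delta_D(\beta)|>\eta$. By Step 2,

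$$
\int R\,d\Pi\le d^aw_*+2d^{-2}\le3d^{-2}.
$$

For each $\beta$, modify the law of $(T,S)$ by setting the treatment probability to $\pi_1$ on those cells. The modified law has slack at least $\mathcal O_0-\eta$. The law of the second-fold pairs changes by at most $nR(\beta)$ in total variation. Validity of the univariate rule under the modified law gives

$$
\bar{\mathbb P}(\tilde{\mathcal O}<\mathcal O_0-\eta)\le\alpha+3n/d^2+o(1),
$$

which proves the theorem. □
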